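# A short proof of Hölder continuity of solution maps to strongly monotone generalized vector quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Wangkeeree and Preechasilp on uniqueness and Hölder continuity of solutions to parametric set-valued vector quasi-equilibrium problems. The theorem assumes solvability, Hölder continuous data, and a strong monotonicity condition whose exponent matches, and whose modulus dominates, the dependence of the constraint on the unknown. The proof applies the objective mapping to one chain of approximate inclusions, and its only external ingredient is the Hahn–Banach separation theorem. The printed statement needs two corrections, to an exponent and to the domain of one hypothesis. Both are implicit in the original proof, and we show that the statement is false if either is omitted.

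**Keywords:** vector quasi-equilibrium problem; set-valued mapping; Hölder continuity; nonlinear scalarization

## 1 Introduction

A quasi-equilibrium problem is an equilibrium problem whose constraint set depends on the unknown. Quasi-variational inequalities are a standard example. When the data depend on parameters, one wants to bound the displacement of the solution by a power of the displacement of the parameters.

Yen [1] obtained such a bound for variational inequalities. Bianchi and Pini [2] and Ait Mansour and Riahi [3] treated equilibrium problems. Anh and Khanh [4–6] developed the theory in metric spaces, with weaker monotonicity assumptions, set-valued data and solution-dependent constraints.

For vector problems, scalarization became a common tool. Peng [7] used linear functionals, and Chen [8] used the Gerstewitz function $\xi_q$ and its Lipschitz property. Wangkeeree and Preechasilp [9, Theorem 3.3] extended Chen's result to set-valued objectives.

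The proof in [9] is the only earlier proof of that extension known to us. It quotes the Lipschitz property of $\xi_q$, passes to a scalar problem, and proves that the marginal function $\inf\xi_q(F)$ is Hölder continuous in two of its variables. It then makes a separate calculation for each parameter, using six auxiliary points in all. This suggests the following question.

**Question** Can the theorem be obtained, with no loss in the constants, from a single estimate that needs no regularity theory for the scalarized problem?

We show that it can. If $x$ and $x'$ are solutions, then $x'$ is close to the constraint set of $x$, and the objective at $x$ maps that set into $Y\setminus(-\operatorname{int}C)$. Written as a chain of inclusions, this observation gives one inequality containing uniqueness and both parameter estimates. We prove the theorem under the hypotheses that the proof in [9] uses. They differ from the printed ones in two places, and both changes are needed (Remark 3.3 and Example 3.4).

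Several ingredients are due to others. The strategy of testing each solution near the other and absorbing the error into the monotonicity term comes from [5, 6, 8, 9]. Monotonicity conditions expressed by distances to the target set are due to Anh and Khanh [4–6]. Lemma 3.1 is a one-sided case of the known Lipschitz property of $\xi_q$ [8, 10, 11], and we prove it directly. Enlargements of sets are a standard device; see Uderzo [12] for their use in the stability of inclusions. Our contribution is to run the comparison on sets before scalarizing. This removes the regularity lemma for the marginal function, the auxiliary points and the second calculation.

Section 2 fixes notation. Section 3 contains the theorem, its proof and the counterexamples to the printed version. Section 4 gives two applications.

## 2 Preliminaries

Let $X,\Lambda,M$ be metric spaces, with every metric denoted by $d$. Let $Y\neq\{0\}$ be a real normed space and $C\subset Y$ a pointed closed convex cone. Fix $q\in\operatorname{int}C$ and put

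$$W:=Y\setminus(-\operatorname{int}C),\qquad \xi_q(z):=\min\{t\in\mathbb R: tq-z\in C\},$$

$$C^q:=\{y^*\in Y^*: y^*\ge0\text{ on }C,\ y^*(q)=1\},\qquad L:=\sup_{y^*\in C^q}\|y^*\|.$$

The number $L$ is finite: if $C$ contains a ball of radius $\rho$ about $q$, then $L\le1/\rho$. We use $\inf\emptyset=+\infty$ and $d(t,\mathbb R_+)=\max\{0,-t\}$ for $t\in[-\infty,+\infty]$.

For subsets $P,Q$ of a metric space and $r\ge0$, write

$$P\subset_r Q$$

if for each $u\in P$ there is $v\in Q$ with $d(u,v)\le r$. This is the relation written $P\subseteq Q+rB(0,1)$ in [9]. By the triangle inequality, $P\subset_rQ\subset_sR$ implies $P\subset_{r+s}R$.

**Definition 2.1** Let $m\ge0$ and $\gamma>0$. A set-valued mapping $G$ between metric spaces is *$m\cdot\gamma$-Hölder continuous on $D$* if $G(u)\subset_{m d^\gamma(u,v)}G(v)$ for all $u,v\in D$.

With $G(P):=\bigcup_{u\in P}G(u)$, such a mapping satisfies

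$$P\subset_rQ\quad\Longrightarrow\quad G(P)\subset_{mr^\gamma}G(Q)\qquad(P,Q\subset D).\tag{1}$$

Indeed, each $u\in P$ has some $v\in Q$ with $d(u,v)\le r$, and then $G(u)\subset_{mr^\gamma}G(v)\subset G(Q)$.

## 3 Main results

Let $K:X\times\Lambda\to2^X$ and $F:X\times X\times M\to2^Y$. Let $U$ and $V$ be neighborhoods of $\lambda_0\in\Lambda$ and $\mu_0\in M$. The parametric generalized vector quasi-equilibrium problem (PGVQEP) asks for a point of

$$S(\lambda,\mu):=\{x\in X: x\in K(x,\lambda),\ F(x,K(x,\lambda),\mu)\subset W\}.$$

Put

$$E:=\{x\in X: x\in K(x,\lambda)\text{ for some }\lambda\in U\},\qquad D:=K(E\times U).$$

Thus $E$ consists of the candidate solutions, and $D\supset E$ of the points against which they are tested.

The function $\xi_q$ enters the proof only through the following lemma.

**Lemma 3.1** *If $P\subset Y$ and $P\subset_rW$, then $d\big(\inf_{z\in P}\xi_q(z),\mathbb R_+\big)\le Lr$.*

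*Proof* Let $z\in P$ and choose $w\in W$ with $\|z-w\|\le r$. Separating $w$ from the open convex cone $-\operatorname{int}C$ gives a nonzero $y^*\in Y^*$ with $y^*\ge0$ on $C$ and $y^*(w)\ge0$. Since $q\in\operatorname{int}C$, we have $y^*(q)>0$, so we may rescale to get $y^*\in C^q$. As $\xi_q(z)q-z\in C$,

$$\xi_q(z)\ge y^*(z)\ge y^*(z-w)\ge-Lr.\qquad\square$$

**Theorem 3.2** *Suppose that $S(\lambda,\mu)\ne\emptyset$ for all $(\lambda,\mu)\in U\times V$. Let $l_1,l_2,m_1,m_2\ge0$ and $\alpha_1,\alpha_2,\gamma_1,\gamma_2,h,\beta>0$, and assume the following.*

(i) *For all $x,x'\in E$ and $\lambda,\lambda'\in U$,*

$$K(x,\lambda)\subset_{l_1d^{\alpha_1}(x,x')+l_2d^{\alpha_2}(\lambda,\lambda')}K(x',\lambda').$$

(ii) *For all $x,y\in E$, the mapping $F(x,y,\cdot)$ is $m_1\cdot\gamma_1$-Hölder continuous on $V$.*

(iii) *For all $x\in E$ and $\mu\in V$, the mapping $F(x,\cdot,\mu)$ is $m_2\cdot\gamma_2$-Hölder continuous on $D$.*

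(iv) *For all $\mu\in V$ and all distinct $x,y\in E$,*

$$h\,d^\beta(x,y)\le d\Big(\inf_{z\in F(x,y,\mu)}\xi_q(z),\mathbb R_+\Big)+d\Big(\inf_{z\in F(y,x,\mu)}\xi_q(z),\mathbb R_+\Big).$$

(v) *$\beta=\alpha_1\gamma_2$ and $\kappa:=h-2m_2Ll_1^{\gamma_2}>0$.*

*Then* (PGVQEP) *has exactly one solution $x(\lambda,\mu)$ for each $(\lambda,\mu)\in U\times V$. Moreover, for all $(\lambda,\mu),(\lambda',\mu')\in U\times V$,*

$$d\big(x(\lambda,\mu),x(\lambda',\mu')\big)\le\Big(\frac{2m_2Ll_2^{\gamma_2}}{\kappa}\Big)^{1/\beta}d^{\alpha_2\gamma_2/\beta}(\lambda,\lambda')+\Big(\frac{m_1L}{\kappa}\Big)^{1/\beta}d^{\gamma_1/\beta}(\mu,\mu').\tag{2}$$

*Proof* Let $x\in S(\lambda,\mu)$ and $x'\in S(\lambda',\mu')$, and put

$$r=l_2d^{\alpha_2}(\lambda,\lambda'),\quad s=l_1d^{\alpha_1}(x,x'),\quad a=m_2(r^{\gamma_2}+s^{\gamma_2}),\quad b=m_1d^{\gamma_1}(\mu,\mu').$$

Since $x'\in K(x',\lambda')$, condition (i) gives a chain of subsets of $D$:

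$$\{x'\}\subset_rK(x',\lambda)\subset_sK(x,\lambda).$$

Apply $F(x,\cdot,\mu)$, which maps the last set into $W$. By (iii) and (1),

$$F(x,x',\mu)\subset_aW.$$

Exchanging the two solutions leaves $a$ unchanged. Together with (ii), this gives

$$F(x',x,\mu)\subset_bF(x',x,\mu')\subset_aW.$$

Now (iv) and Lemma 3.1 yield $h\,d^\beta(x,x')\le L(2a+b)$, which also holds trivially if $x=x'$. By (v) we have $s^{\gamma_2}=l_1^{\gamma_2}d^\beta(x,x')$, so this inequality reads

$$\kappa\,d^\beta(x,x')\le2m_2Ll_2^{\gamma_2}\,d^{\alpha_2\gamma_2}(\lambda,\lambda')+m_1L\,d^{\gamma_1}(\mu,\mu').\tag{3}$$

Equal parameters in (3) give uniqueness. Also by (3), the two terms on the right of (2) bound $d(x(\lambda,\mu),x(\lambda',\mu))$ and $d(x(\lambda',\mu),x(\lambda',\mu'))$, respectively. The triangle inequality gives (2). $\square$

**Remark 3.3** We compare Theorem 3.2 with the printed form of [9, Theorem 3.3].

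There, solvability is stated for the scalarized problem, in which $z\in W$ is replaced by $\xi_q(z)\ge0$. This is the same assumption. If $z\in W$, then $\xi_q(z)\ge0$ by Lemma 3.1 with $r=0$. If $z\notin W$, then $-\varepsilon q-z\in C$ for small $\varepsilon>0$, so $\xi_q(z)<0$. In (ii), the neighborhood of $\mu_0$ is $V$, as it is in the original proof.

The two corrections are the following.

(a) The printed statement has $l_1^{\gamma_1}$ in place of $l_1^{\gamma_2}$, both in (v) and in the denominators of (2). The calculations [9, (14) and (23)] produce $l_1^{\gamma_2}$.

(b) The printed condition (iii) asks for Hölder continuity only on $E$. In [9, (14) and (22)] it is applied at auxiliary points that are known only to lie in $D$.

When $D=E$ and $l_1^{\gamma_2}\le l_1^{\gamma_1}$, the printed statement follows from Theorem 3.2. In general, neither correction can be omitted, even if the other is made.

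**Example 3.4** Let $X=Y=\Lambda=M=\mathbb R$, $C=\mathbb R_+$ and $q=1$. Then $\xi_q(z)=z$ and $L=1$. Put

$$K(x,\lambda)=\Big\{\frac x2,\frac{x+1}2\Big\}.$$

We have $E=\{0,1\}$ and $D=\{0,\frac12,1\}$, and (i) holds with $l_1=\frac12$ and $\alpha_1=l_2=\alpha_2=1$. Consider

$$F_1(x,y,\mu)=\{\tfrac12-|x-y|\},\qquad F_2(x,y,\mu)=\{\min(0,\tfrac12-|x-y|)\}.$$

For either objective, (ii) holds with arbitrary $m_1,\gamma_1$, and (iv) holds with $h=\beta=1$. For either objective, both $0$ and $1$ are solutions at every parameter.

(a) The objective $F_1$ satisfies (iii) on all of $X$ with $m_2=\gamma_2=1$. Taking $\gamma_1=2$ gives $2m_2Ll_1^{\gamma_1}=\frac12<h$. So the printed condition (v) holds and uniqueness fails. Since $2m_2Ll_1^{\gamma_2}=h$, this also shows that $\kappa\ge0$ does not suffice for uniqueness.

(b) The objective $F_2$ satisfies (iii) on $E$ with $m_2=\frac12$ and $\gamma_2=1$. Taking $\gamma_1=1$ makes both versions of (v) hold, and uniqueness again fails.

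**Remark 3.5** Inequality (3) needs solutions only at the two parameters being compared. If $\beta>1$ and both terms on its right are positive, it is strictly stronger than (2), because $(A+B)^{1/\beta}<A^{1/\beta}+B^{1/\beta}$ for $A,B>0$.

## 4 Applications

### 4.1 Quasi-variational inequalities

Let $X$ be a normed space, and let each $T(x,\mu)$ be a set of bounded linear operators from $X$ to $Y$. The choice

$$F(x,y,\mu)=\{t(y-x):t\in T(x,\mu)\}$$

turns (PGVQEP) into a vector quasi-variational inequality. Here the passage from $E$ to $D$ in (iii) costs nothing, and we recover [9, Theorem 4.1] with the power of $l_1$ corrected.

**Corollary 4.1** *Suppose that this problem is solvable on $U\times V$ and satisfies* (i) *and* (iv) *with $\beta=\alpha_1$. Suppose that $\operatorname{diam}E\le\delta<\infty$, that $\|t\|\le R$ for all $t\in T(E\times V)$, and that $T(x,\cdot)$ is $m_3\cdot\gamma_3$-Hölder continuous on $V$ for each $x\in E$. If $\kappa:=h-2RLl_1>0$, then on $U\times V$ the solution is unique and*

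$$\|x(\lambda,\mu)-x(\lambda',\mu')\|\le\Big(\frac{2RLl_2}{\kappa}\Big)^{1/\beta}d^{\alpha_2/\beta}(\lambda,\lambda')+\Big(\frac{\delta m_3L}{\kappa}\Big)^{1/\beta}d^{\gamma_3/\beta}(\mu,\mu').$$

*Proof* For $x,y\in E$ we have $\|(t-t')(y-x)\|\le\delta\|t-t'\|$, so (ii) holds with $m_1=\delta m_3$ and $\gamma_1=\gamma_3$. For $t\in T(E\times V)$ and all $y,y'\in X$ we have $\|t(y-y')\|\le R\|y-y'\|$, so (iii) holds with $m_2=R$ and $\gamma_2=1$. Apply Theorem 3.2. $\square$

### 4.2 Other target sets

The cone and the linear structure of $Y$ were used only in Lemma 3.1. The proof therefore applies to other solution concepts, under a distance condition of the type used in [4–6]. Write $e(P,W):=\sup_{z\in P}d(z,W)$, with $e(\emptyset,W)=0$.

**Proposition 4.2** *Theorem 3.2 holds for any metric space $Y$ and any nonempty set $W\subset Y$, provided that $L$ is replaced by $1$ and the inequality in* (iv) *is replaced by*

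$$h\,d^\beta(x,y)\le e(F(x,y,\mu),W)+e(F(y,x,\mu),W).$$

*Proof* The relation $P\subset_rW$ implies $e(P,W)\le r$. Use this in place of Lemma 3.1. $\square$

For example, $W=C$ gives the strong vector quasi-equilibrium problem.

## 5 Conclusions

With the two corrections in Remark 3.3, the theorem of Wangkeeree and Preechasilp follows from one chain of approximate inclusions and one separation argument. The proof keeps the constants produced by the original calculations and covers all positive Hölder exponents. It requires no compactness, closedness or convexity of the values of $F$ and $K$.
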